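# Exact Margin Maximization by ε-Boost with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

ε-Boost adds a fixed weight ε to the best weak learner in each round. Its known margin guarantees fall short of the maximum margin θ\* by an amount of order ε, however long it runs. We ask whether this loss really occurs, and show that it disappears below a positive step size. Every weak learnable data set has an explicit ε₀ > 0 such that, for all ε ≤ ε₀, ε-Adaboost has margin at least θ\* − (ln m)/(nε) after n rounds, where m is the number of examples. The margin therefore converges to exactly θ\*, at rate 1/n. No uniqueness or general position assumption is needed. Exact convergence at this rate also holds for ε-Logit and for Adaboost with small constant shrinkage. We then determine how small the step must be. An inverse polynomial in m suffices for stumps on two features, while in the worst case the critical step size is $m^{-\Theta(m)}$.

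## 1 Introduction

Boosting builds a weighted vote of weak learners, and the margin of the vote controls its generalization bounds [2]. Adaboost can fail to maximize the margin [3], whereas $L_1$-regularized boosting maximizes it as the regularization vanishes [4]. Xi and Xiang [1] compare the regularized algorithm with ε-Boost, its cheap stagewise counterpart. At $L_1$ norm $r$, their margin guarantees are

$$\theta^*-\frac{\ln m}{r}\ \text{ for } L_1\text{-Adaboost},\qquad \theta^*-\varepsilon-\frac{\ln m}{r}\ \text{ for } \varepsilon\text{-Adaboost}.$$

This paper is about the one term in which the two bounds differ. On a given data set, does a positive step size have to cost any margin?

The existing analyses all charge for it. Zhang and Yu [5] lose a term proportional to the step size. Telgarsky [6] studies line searches multiplied by a shrinkage factor, and his guarantees reach θ\* only as that factor tends to zero. With steps tuned to the horizon or to the desired precision δ, one gets margin θ\* − δ in $O(\delta^{-2}\ln m)$ rounds [7, 8].

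We show that the term ε can be erased once ε is below a threshold depending on the data. A single run with a single step size then reaches every precision δ, in $O(1/\delta)$ rounds. Moreover, weak learners that occur in no maximum margin solution are selected only finitely often. We also show that a very small threshold is unavoidable in general. There are data sets with θ\* = 1/3 on which every step size between $m^{-(1/2-o(1))m}$ and 1/2 loses margin forever.

Rates of order 1/n are known for several related methods. Normalized gradient descent has this rate for the $L_2$ margin [9]. Herding has it when its target lies in the relative interior of the feasible polytope [10], and alternating gradient descent-ascent has it in games with an interior equilibrium [11]. The Euclidean dual subgradient method, with a step proportional to δ, needs $O(1/\delta)$ rounds when the dual optimum is unique and sharp [12]. In boosting, the optimal distributions on the examples may form a whole polytope, and a useless learner may be tied for best on its boundary. Controlling these learners is the main point of our proof.

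Relative entropy to an optimal distribution is a standard potential [13], and we use it too. Our lower bound compresses ratios of size about $m^{m/2}$ into a sign matrix, which Alon and Vu [14] showed to be possible. The device we use for this, recovering a point from many lines through it, comes from codes with disjoint recovery sets [15].

Section 2 sets up the problem. Section 3 proves exact margin maximization, Section 4 bounds the critical step size from both sides, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 ε-Boost and Its Critical Step Size

We are given examples $(\mathbf x_i,y_i)$, $i=1,\dots,m$, and a finite space $\mathcal H$ of weak learners. Labels and predictions are ±1. Learner $h_j$ is represented by the vector $u_j=(y_ih_j(\mathbf x_i))_{i\le m}$. For a distribution $w$ in the probability simplex $\mathcal P^m$, the edge of $h_j$ is $\langle w,u_j\rangle$. Put

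$$e(w)=\max_j\langle w,u_j\rangle,\qquad \theta^*=\min_{w\in\mathcal P^m}e(w),\qquad W=\{w\in\mathcal P^m:e(w)=\theta^*\}.$$

As in [1], the data is weak learnable, meaning θ\* > 0. If θ\* = 1, then ε-Boost selects only perfect learners. So we assume θ\* < 1, which forces $m\ge3$.

Let $\mathbf B_n=(\beta_{n,j})_j\ge0$ be the coefficients after $n$ rounds, and let $r_n=\sum_j\beta_{n,j}$. Define

$$z_n=\theta^*r_n\mathbf 1-\sum_j\beta_{n,j}u_j,\qquad w_n(i)=\frac{e^{z_n(i)}}{\sum_k e^{z_n(k)}}.$$

Thus $w_n$ is the usual Adaboost distribution, and the margin of the combined hypothesis is

$$\theta_n=\theta^*-\frac{\max_i z_n(i)}{r_n}.\tag{1}$$

ε-Adaboost starts from $\mathbf B_0=0$. In round $n=0,1,\dots$ it adds ε to the coefficient of a learner with the largest edge under $w_n$. ε-Logit does the same with example weights proportional to $1/(1+\exp(\sum_j\beta_{n,j}u_j(i)))$. Ties are broken arbitrarily.

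To treat several algorithms at once, we call a finite or infinite sequence $(\mathbf B_n)$ an **ε-run** if $\mathbf B_0\ge0$ and round $n$ adds some $\varepsilon_n\in(0,\varepsilon]$ to a learner $j_n$ with

$$\langle w_n,u_{j_n}\rangle\ge e(w_n)-\varepsilon .$$

The **critical step size** of a data set is the supremum of all $\bar\varepsilon\ge 0$ such that $\theta_n\to\theta^*$ in every execution of ε-Adaboost with $0<\varepsilon\le\bar\varepsilon$. Let $\varepsilon_c(m)$ be its infimum over weak learnable data sets with $m$ examples.

## 3 Margin Analysis

**Theorem 1** (von Neumann; Goldman and Tucker [16]). *The largest margin of a convex combination of weak learners is θ\*. Learner $j$ has coefficient zero in every maximum margin combination if and only if $\langle v,u_j\rangle<\theta^*$ for some $v\in W$.*

We call these learners *useless*. Every other learner has edge exactly θ\* throughout $W$.

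Our threshold depends on two numbers. First, let γ be the largest number in $(0,1]$ such that some $\bar v\in W$ gives every useless learner edge at most θ\* − γ. It exists because $W$ is convex and compact. Second, consider the polyhedron

$$Q=\{(w,t):w\in\mathcal P^m,\ \langle w,u_j\rangle\le t\ \text{ for all } j\}.$$

Let η be the smallest positive value of $t-\theta^*$ at a vertex of $Q$. A point mass with $t=1$ is a vertex, so $0<\eta<1$. Set

$$\varepsilon_0=\eta\Big(\frac{\gamma}{20\ln m}\Big)^2.\tag{2}$$

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$. Every ε-run with $\mathbf B_0=0$ satisfies*

$$\theta_n\ge\theta^*-\frac{\ln m}{r_n}\qquad\text{for all } n\ge1,$$

*and gives the useless learners total weight at most $6\ln m/(5\gamma)$. In particular, ε-Adaboost has margin at least $\theta^*-\ln m/(n\varepsilon)$ and selects useless learners in only finitely many rounds.*

The proof needs a definition and two lemmas.

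**Definition 1.** Let Ent denote entropy and KL relative entropy. For an ε-run, let $b_n$ be the total coefficient of the useless learners in $\mathbf B_n$, and put

$$\Phi_n=\ln\sum_ie^{z_n(i)},\qquad \Psi_n=\max_{v\in W}\big(\mathrm{Ent}(v)+\langle v,z_n\rangle\big),\qquad D_n=\Phi_n-\Psi_n.$$

For every distribution $v$ we have

$$\mathrm{KL}(v\|w_n)=\Phi_n-\mathrm{Ent}(v)-\langle v,z_n\rangle .\tag{3}$$

So $D_n=\min_{v\in W}\mathrm{KL}(v\|w_n)\ge0$, and the maximizer in $\Psi_n$ attains this minimum.

**Lemma 2.1.** *If $e(w)\le\theta^*+s\eta$ with $0\le s<1$, then $\mathrm{KL}(v\|w)\le-\ln(1-s)$ for some $v\in W$.*

*Proof.* Write $(w,e(w))$ as a convex combination of vertices of $Q$ plus a nonnegative multiple of $(0,1)$. Vertices with $t>\theta^*$ have $t\ge\theta^*+\eta$, so their total weight is at most $s$. The other vertices average to a point $(v,\theta^*)$ with $v\in W$. Then $w\ge(1-s)v$ coordinatewise, which gives the bound. □

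**Lemma 2.2.** *Let $\varepsilon\le\varepsilon_0$. In every ε-run, $b_n\le6\Phi_0/(5\gamma)$ for all $n$. Moreover, for each $n$, either $\Phi_n\le\Phi_0$ or*

$$D_n\le0.01\quad\text{and}\quad \Phi_n\le\Phi_0+\frac{\Phi_0}{5\ln m}+0.01.\tag{4}$$

*Proof.* Φ does not increase until $w_n$ is close to $W$, and $w_n$ then stays close. From that time on, only useless learners can raise Ψ, and they do so at a rate much smaller than γ. But $\Psi_n\ge\gamma b_n$, so $b_n$ must stay bounded. Details are in Appendix A.1. □

*Proof of Theorem 2.* Here $\Phi_0=\ln m$, so Lemma 2.2 gives the bound on $b_n$. By (1), it remains to show that

$$\max_iz_n(i)=\Phi_n+\ln\max_iw_n(i)\le\ln m .$$

This is clear if $\Phi_n\le\Phi_0$, so assume (4).

We claim that every $v\in W$ has all entries below 1/2. Fix a maximum margin combination. By complementary slackness, an example with $v(i)>0$ has margin exactly θ\* < 1. So some learner in the combination errs on it. That learner has error $(1-\theta^*)/2$ under $v$, and hence $v(i)<1/2$.

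By Pinsker's inequality, some $v\in W$ has $\|v-w_n\|_1\le\sqrt{0.02}$. Thus $\max_iw_n(i)<0.6$, and

$$\max_iz_n(i)\le\ln m+0.21+\ln0.6<\ln m.\qquad\square$$

The analysis in [1] uses only that each selected edge is at least θ\*. Theorem 2 also uses that the selected learner is nearly the best one. Its rate in $n$ cannot be improved on any data set.

**Corollary 2.1.** *For ε-Adaboost with $\varepsilon\le\varepsilon_0$,*

$$\frac{1-\theta^*}{m}\le\limsup_{n\to\infty}\,n(\theta^*-\theta_n)\le\frac{\ln m}{\varepsilon}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $v\in W$ and an example $i$ with $v(i)\ge1/m$. Let ζ be the largest entry of $z_n$ and $z_{n+1}$. Both vectors have nonnegative inner product with $v$. So their $i$-th entries lie in $[\zeta-\zeta/v(i),\,\zeta]$. These entries differ by at least $\varepsilon(1-\theta^*)$, so $\zeta\ge\varepsilon(1-\theta^*)/m$. Now apply (1). □

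Adaboost with shrinkage ν selects a best learner and takes the step $\frac\nu2\ln\frac{1+e(w_n)}{1-e(w_n)}$.

**Corollary 2.2.** *If $0<\nu\le\varepsilon_0(1-\theta^*)/(3\ln m)$, then Adaboost with shrinkage ν satisfies $\theta_n\ge\theta^*-\ln m/(\nu\theta^*n)$.*

*Proof.* An induction shows that all steps lie between νθ\* and ε₀. See Appendix A.2. □

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$ and $\varepsilon<\theta^*$. Then ε-Logit satisfies $\theta_n\ge\theta^*-O(1/n)$ and selects useless learners in only finitely many rounds.*

*Proof.* From some round on, ε-Logit is an ε-run, so Lemma 2.2 applies. See Appendix A.3. □

## 4 How Small ε Must Be

We first bound ε₀ in terms of the size of the problem. The second case below is the setting of the first experiment in [1].

**Theorem 4.** *Let $k=\min(m,|\mathcal H|)$. Then*

$$\varepsilon_0\ge\frac{(k+1)^{-2k-4}}{400\ln^2m}.$$

*If $\mathcal H$ consists of decision stumps on two real features, possibly with the constant learners, then $\varepsilon_0\ge(m+2)^{-14}/(400\ln^2m)$.*

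*Proof.* Bound the denominators of the vertices of $Q$. See Appendix A.4. □

The superexponential dependence in the first bound is real.

**Theorem 5.** *For every sufficiently large $m$ there are a number $\varepsilon_m=m^{-(1/2-o(1))m}$ and a data set with $m$ examples, $O(m)$ weak learners and θ\* = 1/3, with the following property. For every $\varepsilon\in[\varepsilon_m,1/2]$ and every way of breaking ties, ε-Adaboost satisfies*

$$\limsup_{n\to\infty}\theta_n\le\theta^*-m^{-m/2}.$$

In the construction, 27 base learners achieve the maximum margin. Each has many slightly worse variants. A base learner can be selected only if it is at least as good as all its variants, which imposes linear inequalities on the current weights. These inequalities will leave less room than steps of size ε need.

**The examples.** Let $q$ be a prime, let $81\le K\le q-1$, and put $d=q^2$. A *line* means one of the $Kq$ lines of $\mathbb F_q^2$ with slope in $\{1,\dots,K\}$. List the points as $p_1,\dots,p_d$ in snake order, so that consecutive points differ by a horizontal or vertical move. Let $C_k$ be the set of points other than $p_k$ on the $K$ lines through $p_k$. Each point of $C_k$ lies on exactly one of these lines, and $p_{k-1}\notin C_k$.

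There is one example for each of the 84 triples $T\subset\{1,\dots,9\}$. The remaining examples form three groups:

- $R_1$ contains the $d$ points and one filler.
- $R_2$ contains the $Kq$ lines, an extra example $o$, and one filler.
- $R_3$ contains one or more fillers.

All labels are +1, so a learner is specified by the set on which it errs.

Put $a=(2K)^{-d}$ and define reference weights

$$\bar w(T)=2,\qquad \bar w(p_k)=(2K)^{-k},\qquad \bar w(\ell)=\frac a2+\sum_{p\in\ell}\bar w(p),\qquad \bar w(o)=\frac a2 .$$

So far each group has weight below 1. Give the fillers weights that make $\bar w(R_c)=1$ for $c=1,2,3$. The total weight is then 171.

**The weak learners.** For $c\in\{1,2,3\}$ and $\sigma\in\{1,\dots,9\}$, the *base learner* $h_{c,\sigma}$ errs exactly on $R_c$ and on the 28 triples containing σ.

A *test* of $h_{c,\sigma}$ is a pair $(I,J)$ of sets of examples such that $h_{c,\sigma}$ is wrong on $I$ and right on $J$. The corresponding *variant* is obtained by reversing the predictions on $I\cup J$. Put $o_1=o$ and $o_2=o_3=p_d$, so that $o_c\notin R_c$. For every σ we use the following tests.

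| Test | $c$ | $I$ | $J$ | Range |
|---|---|---|---|---|
| (a) | 1 | the points of $\ell$ | $\{\ell\}$ | all lines $\ell$ |
| (b) | 2 | the lines through $p_k$ | $C_k\cup\{p_{k-1}\}$ | $2\le k\le d$ |
| (c) | 2 | $\{o\}$ | $\{p_d\}$ | |
| (d) | any | $R_c$ | $\{T'\}$ | $\sigma\notin T'$ |
| (e) | any | $\{T\}$ | $\{T',o_c\}$ | $\sigma\in T,\ \sigma\notin T'$ |

The space $\mathcal H$ consists of the base learners and these $O(d)$ variants. Their negations may be added without changing the proof.

**Lemma 5.1.** *Let $9(9/K)^{d-1}\le\varepsilon\le1/2$. Let $N(n)$ count the rounds among the first $n$ in which ε-Adaboost does not select a base learner. Then $\liminf_nN(n)/n\ge1/16860$.*

*Proof.* While base learners are being selected, tests (a)–(d) make the weight of $o_c$ negligible compared with the effect of one step on a triple. Test (e) then requires the triples containing σ to be the lightest ones, and this cannot continue indefinitely. Details are in Appendix A.5. □

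*Proof of Theorem 5.* Every test satisfies $a/2\le\bar w(J)-\bar w(I)\le1$. For (b) the difference is $K((2K)^{-k}-a/2)$, and the other cases are immediate.

Under the distribution $\bar w/171$, each base learner has error $57/171$ and hence edge 1/3. Each variant has edge in $(0,\,1/3-a/171]$. So θ\* ≤ 1/3. The uniform combination of the base learners has margin 1/3 on every example, so θ\* = 1/3.

The minimum margin is at most the average margin under $\bar w/171$. Therefore

$$\theta_n\le\frac13-\frac a{171}\cdot\frac{N(n)}n .$$

By Lemma 5.1, $\limsup_n\theta_n\le1/3-a/(3\cdot10^6)$.

Given $m$, let $q$ be the largest prime with $q^2+Kq+88\le m$, where $K=\lfloor q/\ln q\rfloor$. Add fillers to $R_3$ until there are $m$ examples. By the prime number theorem, $d=(1-o(1))m$ and $K=m^{1/2-o(1)}$. Hence

$$\varepsilon_m:=9(9/K)^{d-1}=m^{-(1/2-o(1))m}.$$

Finally, $2K\le\sqrt m/2$ for large $m$, so $a\ge2^dm^{-m/2}\ge3\cdot10^6\,m^{-m/2}$. □

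Theorems 2, 4 and 5 together give the worst case.

**Corollary 5.1.** $\;m^{-(2+o(1))m}\le\varepsilon_c(m)\le m^{-(1/2-o(1))m}$.

## 5 Conclusion

A fixed step size need not cost any margin. First, below an explicit threshold, ε-Adaboost obeys the same margin bound as $L_1$-Adaboost and eventually stops selecting useless learners. Second, ε-Logit and Adaboost with small constant shrinkage also converge to exactly θ\* at rate 1/n. Third, the worst case critical step size of ε-Adaboost is $m^{-\Theta(m)}$.

The threshold (2) is conservative, and we do not claim that it covers the step sizes used in practice. Three questions remain open: 1) the constant in the exponent of $\varepsilon_c(m)$, which we have placed between 1/2 and 2; 2) whether an inverse polynomial step suffices for stumps on three or more features, with the number of features fixed; 3) the critical step size on random data.

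## A Appendix: Proof

### A.1 Lemma 2.2

*Proof.* Put

$$x=\varepsilon/\eta,\qquad\kappa=4x,\qquad\rho=3\varepsilon+\sqrt{2\kappa}.$$

By (2) and $\ln m>1$, we have $\varepsilon\le x\le1/400$. Hence

$$\kappa\le0.01,\qquad\rho\le3\sqrt x\le\frac{\gamma}{6\ln m}\le\frac\gamma6.\tag{5}$$

*One round.* Fix $n$ and write $u=u_{j_n}$. Let $w(t)$ be the distribution proportional to $w_n(i)e^{-tu(i)}$, so that $w(\varepsilon_n)=w_{n+1}$. Then

$$\|w'(t)\|_1=\sum_iw(t)(i)\,\big|u(i)-\langle w(t),u\rangle\big|=1-\langle w(t),u\rangle^2\le1 .$$

So each edge changes by at most ε in this round, and

$$\langle w_{n+1},u\rangle\ge\langle w_n,u\rangle-\varepsilon\ge e(w_n)-2\varepsilon\ge e(w_{n+1})-3\varepsilon.\tag{6}$$

The function $t\mapsto\ln\sum_i\exp\big(z_n(i)+t(\theta^*-u(i))\big)$ is convex, with derivative $\theta^*-\langle w(t),u\rangle$. Bounding the derivative by its value at $t=\varepsilon_n$ and using (6) gives

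$$\Phi_{n+1}-\Phi_n\le\varepsilon_n\big(\theta^*+3\varepsilon-e(w_{n+1})\big).\tag{7}$$

For every $v\in W$,

$$\langle v,z_{n+1}-z_n\rangle=\varepsilon_n(\theta^*-\langle v,u\rangle)\ge0.\tag{8}$$

In particular, Ψ is nondecreasing.

*Rounds with $D_{n+1}>\kappa$.* Since $-\ln(1-3x)\le\kappa$, Lemma 2.1 shows that $e(w_{n+1})>\theta^*+3\varepsilon$. By (7), $\Phi_{n+1}\le\Phi_n$. Since Ψ is nondecreasing, $D_n\ge D_{n+1}>\kappa$.

Thus the indices with $D_n>\kappa$ form an initial segment, possibly empty or infinite. On this segment $\Psi_n\le\Phi_n\le\Phi_0$.

*Rounds with $D_{n+1}\le\kappa$.* Let $v$ be the maximizer in $\Psi_{n+1}$. Using the same $v$ in $\Psi_n$, we get from (8)

$$\Psi_{n+1}-\Psi_n\le\varepsilon_n(\theta^*-\langle v,u\rangle).$$

The right side is zero unless $j_n$ is useless. In any case, Pinsker's inequality gives $\|v-w_{n+1}\|_1\le\sqrt{2\kappa}$. Together with (6) and $e(w_{n+1})\ge\theta^*$, this gives $\theta^*-\langle v,u\rangle\le\rho$. Therefore

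$$\Psi_{n+1}-\Psi_n\le\rho\,(b_{n+1}-b_n).\tag{9}$$

*Combining the cases.* Sum (9) from the last index of the initial segment, or from 0 if the segment is empty. This shows $\Psi_n\le\Phi_0+\rho b_n$ beyond the segment, and the same bound holds on it.

On the other hand, the distribution $\bar v$ in the definition of γ gives

$$\Psi_n\ge\langle\bar v,z_n\rangle=\sum_j\beta_{n,j}\big(\theta^*-\langle\bar v,u_j\rangle\big)\ge\gamma b_n .$$

So $(\gamma-\rho)b_n\le\Phi_0$. By (5), $b_n\le6\Phi_0/(5\gamma)$ and $\rho b_n\le\Phi_0/(5\ln m)$. Beyond the initial segment we have $D_n\le\kappa$ and $\Phi_n=\Psi_n+D_n$, which proves (4). □

### A.2 Corollary 2.2

*Proof.* Every step is at least $\nu e(w_n)\ge\nu\theta^*$. We show by induction that every step is at most ε₀.

Suppose this holds for the first $n$ steps. By Theorem 2, or trivially if $n=0$, we have $\max_iz_n(i)\le\ln m$. So $\Phi_n\le2\ln m$. For $v\in W$ we have $\langle v,z_n\rangle\ge0$, and (3) gives $\mathrm{KL}(v\|w_n)\le2\ln m$.

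Let $E$ be the set on which the next learner errs. Then $v(E)\ge(1-\theta^*)/2$. Applying the log-sum inequality to $E$ and its complement,

$$2\ln m\ge\mathrm{KL}(v\|w_n)\ge v(E)\ln\frac1{w_n(E)}-\ln2 .$$

The next step is therefore at most

$$\frac\nu2\ln\frac1{w_n(E)}\le\frac{3\nu\ln m}{1-\theta^*}\le\varepsilon_0 .$$

So the algorithm is an ε₀-run with $r_n\ge\nu\theta^*n$, and Theorem 2 applies. □

### A.3 Theorem 3

*Proof.* The loss $L(t)=\ln(1+e^{-t})$ satisfies $L''\le|L'|$ and $|L'(t+s)|\le e^{|s|}|L'(t)|$. Let $F_n=\sum_j\beta_{n,j}u_j$, and put

$$\mathcal L_n=\sum_iL(F_n(i)),\qquad g_n(i)=|L'(F_n(i))|,\qquad G_n=\sum_ig_n(i).$$

The selected learner has edge at least θ\* under $g_n/G_n$. Taylor's theorem and $e^\varepsilon\le2$ give

$$\mathcal L_{n+1}\le\mathcal L_n-\varepsilon\theta^*G_n+\tfrac12\varepsilon^2e^\varepsilon G_n\le\mathcal L_n-\varepsilon(\theta^*-\varepsilon)G_n .$$

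Since the loss is nonnegative, $G_n\to0$.

Now $g_n(i)=e^{-F_n(i)}(1-g_n(i))$, while $w_n(i)$ is proportional to $e^{-F_n(i)}$. Hence $\|g_n/G_n-w_n\|_1\le\varepsilon/2$ from some round on. From that round, the selected learner has edge at least $e(w_n)-\varepsilon$ under $w_n$. So the rest of the sequence is an ε-run.

By Lemma 2.2, $\Phi_n$ and $b_n$ are bounded. Both claims follow, using (1) and $\max_iz_n(i)\le\Phi_n$. □

### A.4 Theorem 4

*Proof.* Suppose that the coordinates of each vertex of $Q$ have a common denominator at most Δ. Distinct values of $t$ at vertices differ by at least $\Delta^{-2}$, so $\eta\ge\Delta^{-2}$.

The set $W\times\{\theta^*\}$ is a face of $Q$. At each of its vertices, $\theta^*-\langle v,u_j\rangle$ is either zero or at least $1/\Delta$. We can choose at most $k$ vertices so that, for every useless learner, this difference is positive at one of them. Indeed, we may take either an affine basis of $W$ or one vertex per useless learner. Their average shows that $\gamma\ge1/(k\Delta)$. (If there is no useless learner, γ = 1.) Consequently

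$$\varepsilon_0\ge\frac1{400\,k^2\Delta^4\ln^2m}.\tag{10}$$

Consider a vertex whose distribution has support $I$, with $|I|=s$. Its coordinates $(w(i))_{i\in I}$ and $t$ solve a nonsingular system consisting of $\sum_{i\in I}w(i)=1$ and $s$ equations $\langle w,u_j\rangle=t$. Thus $s\le k$. The coefficients lie in $\{0,\pm1\}$, so Cramer's rule and Hadamard's inequality allow $\Delta=(k+1)^{(k+1)/2}$. This proves the first bound.

For stumps on two features, write $h_j=\pm(2\cdot\mathbf 1_{S_j}-1)$. The sets $S_j$, together with the set of all examples, lie in the union of two chains. Introduce the unknowns

$$a_i=y_iw(i)\quad(i\in I),\qquad t_\pm=\tfrac12\Big(\sum_{i\in I}a_i\pm t\Big).$$

The system becomes

$$\sum_{i\in S_j\cap I}a_i=t_\pm\ \ (s\text{ equations}),\qquad\sum_{i\in I}a_i=t_++t_-,\qquad\sum_{i\in I}y_ia_i=1,$$

where each sign is that of $h_j$. Its matrix is nonsingular of order $s+2$, with entries in $\{0,\pm1\}$.

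The incidence matrix of a union of two laminar families is totally unimodular [17, Theorem 41.11]. So our matrix is totally unimodular after the last row and the columns of $t_\pm$ are deleted. Expanding along that row and those two columns bounds its determinant by $(s+2)^3$. Since $t=t_+-t_-$, we may take $\Delta=(m+2)^3$ in (10). □

### A.5 Lemma 5.1

*Proof.* Let $\lambda=e^{2\varepsilon}$, so that $1+2\varepsilon<\lambda<3$. Let $\mu(i)$ be the number of mistakes made so far on example $i$. The current distribution is proportional to $\omega(i)=\lambda^{\mu(i)}$, and the algorithm selects a learner whose mistakes have the least ω-weight.

Suppose it selects $h_{c,\sigma}$. Comparing with the variants shows that

$$\omega(I)\le\omega(J)\quad\text{for every test }(I,J)\text{ of }h_{c,\sigma}.\tag{11}$$

Comparing with the learners $h_{c',\sigma}$ shows that $R_c$ is a lightest group.

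*Step 1: the groups take turns.* Let $s_c=\log_\lambda\omega(R_c)$ and $s_{\max}=\max_cs_c$. Every round raises each $s_c$ by an amount in $[0,1]$. A round that selects a base learner raises one smallest $s_c$ by exactly 1 and leaves the others unchanged.

Call a state *balanced* if the $s_c$ differ by at most 1. Base rounds preserve balance. The quantity

$$V=\sum_c\max\big(0,\lceil s_{\max}-s_c\rceil-1\big)$$

vanishes exactly in balanced states. A base round from an unbalanced state lowers $V$ by 1, and a non-base round raises it by at most 3.

Call a round *regular* if it is a base round starting from a balanced state. Then at most $V_0+4N(n)$ of the first $n$ rounds are not regular, where $V_0$ is the initial value of $V$.

Call a round *settled* if it and the four preceding rounds are regular. The number $U(n)$ of unsettled rounds among the first $n$ satisfies

$$U(n)\le4+5V_0+20N(n).\tag{12}$$

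Every value of $c$ occurs in any five consecutive regular rounds. Indeed, while $s_c$ stays fixed, the other two values remain in $[s_c-1,s_c+1]$, so each can be raised at most twice.

*Step 2: settled rounds order the triples.* Fix a settled round, and let $h_{c,\sigma}$ be its learner. For an example $i$ in a group $R_{c'}$, let $\pi(i)=\omega(i)/\omega(R_{c'})$ be its share of that group. Base rounds do not change these shares, so they are constant over the five regular rounds.

By Step 1, (11) holds for each of the tests (a), (b), (c) at some balanced state among these rounds. In these tests, each of $I$ and $J$ lies within a single group. Hence $\pi(I)\le\lambda\pi(J)$ for all of them.

Sum (a) over the $K$ lines through $p_k$ and then apply (b):

$$K\pi(p_k)+\pi(C_k)\le\lambda\sum_{\ell\ni p_k}\pi(\ell)\le\lambda^2\big(\pi(C_k)+\pi(p_{k-1})\big).$$

Since $\pi(C_k)\le1$ and $\lambda<3$, this gives $K\pi(p_k)\le9\pi(p_{k-1})+4(\lambda-1)$. Iterating, and using $K\ge81$ and the lower bound on ε,

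$$9\pi(p_d)\le9\Big(\frac9K\Big)^{d-1}+\frac{36(\lambda-1)}{K-9}\le\varepsilon+\frac{\lambda-1}2<\lambda-1 .$$

By test (c), $\pi(o_c)\le\lambda\pi(p_d)$ whatever the value of $c$. In the settled round, balance and test (d) now give

$$\omega(o_c)\le\lambda^2\pi(p_d)\,\omega(R_c)<(\lambda-1)\,\omega(T')\qquad\text{whenever }\sigma\notin T'.$$

Test (e) then gives $\omega(T)<\lambda\,\omega(T')$ for $\sigma\in T$ and $\sigma\notin T'$. The exponents μ are integers. So at the start of every settled round,

$$\mu(T)\le\mu(T')\qquad\text{whenever }\sigma\in T,\ \sigma\notin T'.\tag{13}$$

*Step 3: this order cannot be maintained.* Summing over the 840 unordered pairs of disjoint triples, define

$$V'=\sum_{\{T,T'\}}\max\big(0,\,|\mu(T)-\mu(T')|-1\big).$$

Initially $V'=0$, and any round raises $V'$ by at most 840.

In a settled round, a term changes only if σ lies in one of its triples, say $T$. Then $\mu(T)-\mu(T')$ is nonpositive by (13) and increases by 1. So no term increases.

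Now consider three consecutive settled rounds, with indices $\sigma_1,\sigma_2,\sigma_3$. Choose a triple $T$ containing these indices and a triple $T'$ disjoint from it. The difference $\mu(T)-\mu(T')$ increases by 1 in each of the three rounds. By (13) it is nonpositive before the third, so it was at most −2 before the first. Thus the first of these rounds lowers $V'$ by at least 1.

Among the first $n$ rounds, at least $n-2-3U(n)$ begin such a sequence of three. Since $V'\ge0$,

$$n-2-3U(n)\le840\,U(n).$$

So $U(n)\ge(n-2)/843$, and (12) gives $\liminf_nN(n)/n\ge1/16860$. □

## B Reference

1. Y. Xi and Z. Xiang. New results on boosting with $L_1$ regularization. COS511 term project.
2. R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics* 26, 1998.
3. C. Rudin, I. Daubechies, and R. E. Schapire. The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *JMLR* 5, 2004.
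4. S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR* 5, 2004.
5. T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Annals of Statistics* 33, 2005.
6. M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013. arXiv:1303.4172.
7. R. M. Freund, P. Grigas, and R. Mazumder. AdaBoost and forward stagewise regression are first-order convex optimization methods. arXiv:1307.1192, 2013.
8. G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *JMLR* 6, 2005.
9. Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.
10. F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
11. T. Nan, S. Das Gupta, G. Iyengar, and C. Kroer. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. Preprint, 2025.
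12. S. Supittayapornpong, L. Huang, and M. J. Neely. Time-average optimization with nonconvex decision set and its convergence. *IEEE Transactions on Automatic Control* 62, 2017.
13. Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.
14. N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A* 79, 1997.
15. A. Fazeli, A. Vardy, and E. Yaakobi. Codes for distributed PIR with low storage overhead. *ISIT*, 2015.
16. A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
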